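\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\E}{\mathbb{E}}

\title{Local Observability of Dueling Bandits by an Exchange of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial monitoring games are ranked by how well their feedback reveals differences of gains. Gajane and Urvoy showed that every pair of actions in the binary utility-based dueling bandit problem is locally observable, so that the problem is \emph{easy} and has regret $\tilde\Theta(\sqrt T)$. We prove their theorem by letting two duels exchange an arm. The proof has no cases and needs no description of the cells. We also derive the regret rate without the classification theorem, using an urn in which the loser of a duel copies the winner.
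\end{abstract}

\section{Introduction}

Partial monitoring (PM) models repeated decisions in which what the learner sees may differ from what she earns. Dueling bandits are a natural example: she earns the average of two gains and sees only which is larger. \citet{GU15} wrote this problem as a finite PM game and showed that, for binary gains, all pairs of actions are locally observable.

Local observability asks for two things. A difference of gains must be recoverable from the feedback of some actions, and these actions must be optimal whenever the two given actions both are. \citet{GU15} check the first condition by cases, according to the arms that the two actions share, and assert the second without proof. The closest later argument is that of \citet[Appendix~C.5]{KLK20} for a linear version of the game. It handles the second condition by convexity, passing from a duel to the two \emph{self-duels} in which each of its arms meets itself. The linear game is also treated by \citet{KLK23} and \citet[Appendix~H.2]{DEC25}.

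In this note, both conditions come from one operation: replace the duels $(i,j)$ and $(k,l)$ by $(i,k)$ and $(j,l)$. Section~\ref{sec:main} gives the proof and compares it with its predecessors. These are already short, so the saving there is a few steps. The saving is larger for the regret rate, which \citet{GU15} deduce from the classification of all finite PM games. Section~\ref{sec:urn} proves it from scratch in about a page. None of our proofs relies on a cited result.

\subsection{Dueling bandits}

Dueling bandits go back to \citet{YJ09}. In the binary utility-based version, each of $K\ge 2$ arms has a hidden gain of $0$ or $1$ in every round. The learner names two arms, possibly equal, and is told whether the first wins, ties or loses against the second. She is credited with the mean of the two gains.

\subsection{Partial monitoring games}

A finite PM game has actions $\bN$, outcomes $\bM$, a gain function $\mathcal G$ and a feedback function $\mathcal H$, all known to the learner. An opponent secretly fixes outcomes $\vm^1,\dots,\vm^T$. In round $t$ the learner picks an action $a_t$, possibly at random, and sees only $\mathcal H(a_t,\vm^t)$. Her expected regret is
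\[
R_T=\max_{a\in\bN}\sum_{t=1}^T\mathcal G(a,\vm^t)-\E\sum_{t=1}^T\mathcal G(a_t,\vm^t).
\]
The minimax regret $R_T^*$ is the infimum over learners of the maximum of $R_T$ over outcome sequences.

\section{The dueling bandit game}\label{sec:game}

We use the encoding of \citet{GU15}. The outcomes are the vectors $\vm\in\bM=\{0,1\}^K$, and the actions are the pairs $(i,j)$ with $1\le i\le j\le K$. Writing $1$, $0$, $-1$ for the symbols win, tie, loss, we have
\[
\mathcal G((i,j),\vm)=\frac{m_i+m_j}{2},
\qquad
\mathcal H((i,j),\vm)=\operatorname{sign}(m_i-m_j)=m_i-m_j .
\]
The last equality holds because the gains are binary. For $i>j$, we let $(i,j)$ denote the action $(j,i)$. In either order, the feedback of this action determines $m_i-m_j$.

\section{Basic concepts and the hierarchy of games}\label{sec:concepts}

The following notions are standard \citep{BFPRS14}. The \emph{gain vector} of an action $a$ is $\vg_a=(\mathcal G(a,\vm))_{\vm\in\bM}$.

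\begin{definition}[Cells]
The cell $C_a$ is the set of probability distributions $\vq$ on $\bM$ under which $a$ is optimal, that is, $\vg_a^\intercal\vq=\max_{b\in\bN}\vg_b^\intercal\vq$.
\end{definition}

\begin{definition}[Signal matrices]
The signal matrix $\mathcal S_a$ has one row for each symbol $\sigma$ that $a$ can produce, namely the indicator vector of $\{\vm:\mathcal H(a,\vm)=\sigma\}$. Its row space thus consists of the functions of $\vm$ that are determined by the feedback of $a$.
\end{definition}

\begin{definition}[Observability]\label{def:obs}
For actions $a$ and $b$, let
\[
\bN_{a,b}=\{c\in\bN: C_a\cap C_b\subseteq C_c\}.
\]
The pair $a,b$ is \emph{locally observable} if $\vg_a-\vg_b$ is a linear combination of rows of the matrices $\mathcal S_c$ with $c\in\bN_{a,b}$. It is \emph{globally observable} if this holds with $\bN$ in place of $\bN_{a,b}$.
\end{definition}

Two actions are \emph{neighbors} if their cells have full dimension and meet in codimension one. A game is \emph{trivial} if one cell is the whole simplex. A non-trivial game is \emph{easy} if all pairs of neighbors are locally observable, \emph{hard} if it is not easy but all such pairs are globally observable, and \emph{hopeless} otherwise. By the classification theorem \citep{BFPRS14,LS19}, the minimax regret in these four classes is respectively $0$, $\tilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ and $\Theta(T)$, where the tilde hides logarithmic factors. We recall this theorem for context only.

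\section{The place of dueling bandits in the hierarchy}\label{sec:main}

The hierarchy involves only neighbors, but the theorem of \citet{GU15} concerns all pairs of actions. We prove it in that form, and allow $K=2$ as well.

\begin{theorem}[Local observability]\label{thm:main}
For binary gains and any $K\ge2$, every pair of actions of the dueling bandit game is locally observable.
\end{theorem}

\begin{proof}
Given $a=(i,j)$ and $b=(k,l)$, with arms not necessarily distinct, put $c=(i,k)$ and $d=(j,l)$. Then
\begin{align}
\vg_a+\vg_b&=\vg_c+\vg_d, \label{eq:sum}\\
2(\vg_a-\vg_b)(\vm)&=(m_i-m_k)+(m_j-m_l). \label{eq:diff}
\end{align}
If $a$ and $b$ are both optimal under $\vq$, then by \eqref{eq:sum} the expected gains of $c$ and $d$ add up to twice the maximum, so each equals the maximum. Hence $c,d\in\bN_{a,b}$. The two terms on the right of \eqref{eq:diff} are determined by the feedback of $c$ and of $d$ respectively, so they lie in the row spaces of $\mathcal S_c$ and $\mathcal S_d$.
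\end{proof}

\begin{corollary}\label{cor:easy}
The binary dueling bandit game is easy, and $R_T^*=\Theta(\sqrt T)$ for every fixed $K\ge 2$.
\end{corollary}

\begin{proof}
When arm $i$ alone has gain $1$, the only optimal action is $(i,i)$. So the game is not trivial, and it is easy by Theorem~\ref{thm:main}. The rate is given by Theorem~\ref{thm:regret} below.
\end{proof}

\paragraph{Relation to earlier proofs:}
The splitting \eqref{eq:diff} is due to \citet{GU15}, who reach it in their last case, that of duels with no common arm. Our addition is that the same pairing satisfies \eqref{eq:sum}, which settles locality at once. The route through self-duels, transposed from \citet{KLK20} to Definition~\ref{def:obs}, takes longer. One shows that an optimal duel has optimal self-duels, then that two optimal self-duels make the duel between their arms optimal, and then reduces a general pair to pairs of self-duels. The exchange needs neither these intermediate actions nor this reduction. In the special case $a=(i,i)$, $b=(k,k)$, it gives $c=d=(i,k)$, and \eqref{eq:sum} becomes the midpoint identity on which that route rests.

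\paragraph{The role of binary gains:}
The hypothesis cannot be dropped. If the gain $\frac12$ is also allowed, the outcomes $(1,0,\dots,0)$ and $(\frac12,0,\dots,0)$ give the same result in every duel, while $\vg_{(1,1)}-\vg_{(2,2)}$ takes different values on them. That pair is then not even globally observable.

\section{An urn algorithm and the regret of dueling bandits}\label{sec:urn}

We now obtain the regret rate directly. The algorithm has one integer parameter $s\ge0$.

\paragraph{The urn:}
For each arm, put into an urn one \emph{fixed} token and $s$ \emph{free} tokens labeled with that arm, making $n=K(s+1)$ tokens in all. In each round, draw two tokens uniformly and independently, with replacement, and play the duel between their labels. If one token loses and is free, give it the label of the winner. Otherwise change nothing.

\begin{theorem}[Regret]\label{thm:regret}
For all $K\ge2$ and $T\ge1$,
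\[
\sqrt{T/12}\;\le\;R_T^*\;\le\;\sqrt{2KT\ln K}+\tfrac12K\ln K .
\]
The urn achieves the upper bound with $s=\lfloor u\rfloor$, where $u=\sqrt{2T/(K\ln K)}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix the outcomes and let $k$ be an arm with the largest total gain, so that $(k,k)$ is a best action. At the start of round $t$, let $x_t$ be the number of free tokens labeled $k$, and let $\mu_t$ be the fraction of all tokens whose label has gain $1$ under $\vm^t$. Write $\E_t$ for expectation given the earlier rounds. Then $\E_t\,\mathcal G(a_t,\vm^t)=\mu_t$.

Let $\Phi(x)=1+\frac12+\dots+\frac1x$, with $\Phi(0)=0$. We claim that
\begin{equation}\label{eq:drift}
\E_t\big[\Phi(x_{t+1})-\Phi(x_t)\big]\;\ge\;\frac2n\Big(m^t_k-\mu_t-\frac Kn\Big).
\end{equation}
\begin{itemize}
\item If $m^t_k=1$, the count cannot fall. It rises by one when one of the $x_t+1$ tokens labeled $k$ meets a free token of gain $0$. Only $K$ tokens are fixed, so this has probability at least $2\,\frac{x_t+1}{n}\big(1-\mu_t-\frac Kn\big)$. It raises $\Phi$ by $\frac1{x_t+1}$, which gives \eqref{eq:drift}.
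\item If $m^t_k=0$, the count cannot rise. It falls by one when one of the $x_t$ free tokens labeled $k$ meets a token of gain $1$. This has probability $2\,\frac{x_t}{n}\,\mu_t$ and, when it occurs, lowers $\Phi$ by $\frac1{x_t}$. The expected change is therefore at least $-\frac2n\mu_t$, which again gives \eqref{eq:drift}.
\end{itemize}
Since $x_1=s$ and $x_{T+1}\le Ks$, the total increase of $\Phi$ is at most $\sum_{r=s+1}^{Ks}\frac1r\le\ln K$. Summing \eqref{eq:drift} over $t$ and taking expectations yields
\[
R_T=\sum_{t=1}^T\big(m_k^t-\E\mu_t\big)\le\frac{KT}{n}+\frac n2\ln K .
\]
The stated bound follows from $Ku\le n\le K(u+1)$.

\emph{Lower bound.} We use the classical coin-tossing argument \citep[see][]{CL06}. Let $\varepsilon_1,\dots,\varepsilon_T$ be independent uniform signs with sum $Z$. In round $t$, give arm $1$ the gain $(1+\varepsilon_t)/2$ and every other arm the gain $(1-\varepsilon_t)/2$. Any learner earns $T/2$ in expectation, whereas the best action earns $(T+|Z|)/2$. Since $\E Z^4\le3T^2$, H\"older's inequality gives
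\[
T=\E Z^2\le(\E|Z|)^{2/3}(3T^2)^{1/3},
\]
so $\E|Z|\ge\sqrt{T/3}$. Some outcome sequence therefore forces $R_T\ge\sqrt{T/12}$.
\end{proof}

\paragraph{Relation to other algorithms:}
The order of the upper bound is known. \textsc{Rex3} \citep{GUC15} attains it, and likewise draws both arms independently from one distribution. The \textsc{Sparring} reduction of \citet{AKJ14}, run with an optimal bandit algorithm, removes the logarithm \citep[see][]{ZS21}. The merit of the urn is its analysis. The token count in each transition probability cancels the denominator in the step of $\Phi$, so no gain estimate, variance bound or Taylor expansion is needed. Table~\ref{tab:algs} compares the three methods.

The urn is a variant of the process of \citet{M58}, and its fixed tokens act like the zealots of voter models \citep{M03}. The potential $\Phi$ is a discrete form of the logarithmic potential behind \textsc{Exp3} \citep{ACFS02}. Regret bounds for copying dynamics were proved by \citet{CKV17} and \citet{LA23}, through a comparison with multiplicative weights, in models where the whole population acts in every round. We do not know of an earlier use of \eqref{eq:drift}.

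\begin{table}[ht]
\centering
\caption{Direct regret bounds for the dueling bandit game}\label{tab:algs}
\medskip
\begin{tabular}{lll}
\textbf{Algorithm} & \textbf{Analysis rests on} & \textbf{Regret}\\ \hline
\textsc{Rex3} & exponential weights, gain estimates & $O(\sqrt{KT\ln K})$\\
\textsc{Sparring} & an optimal adversarial bandit algorithm & $O(\sqrt{KT})$\\
Urn & inequality \eqref{eq:drift} & $O(\sqrt{KT\ln K})$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

Exchanging an arm between two duels preserves their total gain, and the feedback of the new duels reveals the difference between the old ones. This proves local observability for all pairs of actions in binary dueling bandits. The accompanying $\sqrt T$ regret rate follows from counting tokens in an urn and tossing coins, with no appeal to the general theory of partial monitoring.

\appendix
\section*{Appendix: notation}
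\begin{center}
\begin{tabular}{ll}
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$K$, $T$ & numbers of arms and of rounds\\
$\bN$, $\bM$ & actions and outcomes\\
$m_i$ & gain of arm $i$ under the outcome $\vm$\\
$\vg_a$, $C_a$, $\mathcal S_a$ & gain vector, cell and signal matrix of action $a$\\
$\bN_{a,b}$ & actions that are optimal whenever $a$ and $b$ both are\\
$R_T$, $R_T^*$ & expected regret and minimax regret\\
$s$, $n$ & initial number of free tokens per arm, size of the urn\\
$\Phi(x)$ & $x$-th harmonic number\\ \hline
\end{tabular}
\end{center}

\end{document}
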